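# Faithfulness and Model Inclusion for Bow-free Acyclic Path Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a false bow-free acyclic path diagram (BAP) can fit data from a simple true graph. We show that every integer polynomial equation in the squared correlations of a long enough Gaussian Markov chain is the constraint of a BAP with one missing edge. The number of nodes needed is linear in the cost of evaluating the polynomial. Hence long chains with rational correlations of bounded precision are always unfaithful, and inclusion of BAP models is equivalent to polynomial identity testing. For random parameters on a sparse rooted DAG with $d$ nodes, the Kullback–Leibler divergence to the nearest false BAP is $\exp(-2^{\Theta(d)})$ with high probability. The divergence to the nearest false maximal ancestral graph is at least $\exp(-O(d^4))$.

## 1 Introduction

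A BAP describes a linear structural equation model in which each pair of variables may have a direct effect or correlated errors, but not both. To learn such graphs, Nowzohour, Maathuis, Evans and Bühlmann (2017) assume a form of faithfulness for whole models: any model that contains the true covariance matrix should contain the entire true model. They justify this by a measure-zero argument.

That argument does not say where the exceptional matrices lie, or how close a typical matrix comes to them. We answer both questions. The answers are very different from those for conditional independence, where every Markov chain with nonzero correlations is faithful.

### Example of a Nearly Correct BAP

Let the data come from the Markov chain $1\to2\to\cdots\to d$, with $\rho_i=\operatorname{corr}(X_i,X_{i+1})$ and $d=5T+2$. We define a competing graph $H_T$. For $t=1,\dots,T$, put $s=5t-4$, and put $q=1$ if $t=1$ and $q=s-4$ otherwise. Draw the directed paths
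$$q\to s+2\to s+1\qquad\text{and}\qquad q\to s+4\to s+3\to s+5\to s+1 .$$
Then join every remaining pair except $\{d-5,d\}$ by a bidirected edge.

The graph $H_T$ imposes one constraint, and every chain with nonzero correlations violates it. Proposition 1 gives the following bounds on the size of the violation.

| Nodes | Bound on all $\lvert\rho_i\rvert$ | Divergence from the model of $H_T$ |
|---|---|---|
| 12 | 0.7 | below $10^{-13}$ |
| 22 | 0.9 | below $2\cdot10^{-20}$ |
| 42 | 0.99 | below $2\cdot10^{-32}$ |

### Challenges

The known polynomial descriptions of BAP models can have exponential degree, but high degree alone does not make a constraint nearly true. We need the graph to carry out a prescribed computation. It cannot specify any numbers, and every node we add brings new unknown parameters. These must cancel exactly for subtraction to be possible.

### Contributions

We show that a single BAP constraint can evaluate any arithmetic circuit on a Markov chain (Theorem 1). This yields exact failures of faithfulness, determines the complexity of model inclusion, and shows that exponential degrees cannot be avoided.

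We then show that every well-conditioned correlation matrix with a sparse inverse and no zero entries is doubly exponentially close to a false BAP (Theorem 2). A lower bound for random parameters shows that this is the correct scale (Theorem 3).

### Related Work

Uhler et al. (2013) bound the volume of parameters that nearly satisfy a false conditional independence, and Drton et al. (2024) study the parameters that satisfy one exactly. Becker et al. (2005) prove faithfulness for trees. Evans (2020) shows that ancestral graph models differing along a discriminating path agree to an order linear in its length. In our example the order is exponential in $d$, although the approximation is one-sided. Asiaee et al. (2026) prove generic identification of the sparsest representations and consistency for fixed $d$.

The constraints we use come from the identification results of Brito and Pearl (2002) and Foygel et al. (2012), as developed by van Ommen and Mooij (2017) and van Ommen and Drton (2022). The last paper asks for a separation criterion that tells when such a constraint holds in a graph. The closest algorithmic result is the randomized polynomial-time inclusion test of van Ommen (2024), which evaluates a polynomial identity. We prove the converse reduction.

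Encoding arithmetic in geometric conditions goes back to von Staudt. Boege (2022) does it with systems of Gaussian conditional independence statements. Here one constraint suffices, and the true graph is a path.

### Outline of this Paper

Section 2 gives the definitions and two lemmas. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Model and Faithfulness

### 2.1 Graph Terminology

A *BAP* on $V=\{1,\dots,d\}$, $d\ge2$, has directed and bidirected edges, no directed cycle, and at most one edge per pair. We write $\mathrm{pa}(v)$ for the parents of $v$. A *DAG* is a BAP without bidirected edges.

Let $a,b$ be nonadjacent in a DAG $D$. The *single-constraint BAP* $H(D;a,b)$ is obtained by adding a bidirected edge to every nonadjacent pair other than $\{a,b\}$.

The *concentration graph* of a positive definite matrix $\Sigma$ joins $u\neq v$ whenever $(\Sigma^{-1})_{uv}\ne0$.

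### 2.2 The Model

The model $\mathcal S_G$ of a BAP $G$ consists of the matrices
$$\phi_G(B,\Omega)=(I-B)^{-1}\Omega(I-B)^{-T}.$$
Here $B_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. Models are invariant under multiplying the variables by nonzero constants.

A *chain* is a matrix in the model of $1\to\cdots\to d$. It is *nondegenerate* if all $\rho_i\ne0$.

**Definition 1.** A BAP $H$ *covers* $G$ if $\mathcal S_G$ lies in the closure of $\mathcal S_H$. Otherwise $H$ is *false* for $G$. The *gap* of $H$ and the *faithfulness margin* of $\Sigma\in\mathcal S_G$ are
$$\Delta_H(\Sigma)=\inf_{\Sigma'\in\mathcal S_H}\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big),\qquad 
\mu_G(\Sigma)=\min_{H\text{ false for }G}\Delta_H(\Sigma).$$

The minimum of the empty set is $\infty$. If $\Sigma\in\mathcal S_H$ for a false $H$, the assumption of Nowzohour et al. fails.

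The gap is the expected log-likelihood per observation that is lost by using $H$. By Pinsker's inequality, the power at $\Sigma$ of any test of $\mathcal S_H$ from $n$ observations exceeds its level by at most $\sqrt{n\Delta_H(\Sigma)/2}$.

### 2.3 Residuals

Write $\langle\cdot,\cdot\rangle$ for covariance under $\Sigma$. The *residuals* of $H$ are defined in topological order by
$$e_v\in X_v+\operatorname{span}\{X_p:p\in\mathrm{pa}(v)\},\qquad \langle e_v,e_p\rangle=0\ \text{ for all }p\in\mathrm{pa}(v).\tag{1}$$
We call $\Sigma$ *regular* for $H$ if (1) has a unique solution at every node.

The next lemma is essentially known (van Ommen and Drton, 2022; van Ommen, 2024). We prove it because we need the bounds. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$.

**Lemma 1.** *For each nonadjacent pair $u,v$ of a BAP $H$ there is an integer polynomial $P_{uv}(\Sigma)$, with degree at most $2^d$ and $\|P_{uv}\|_1\le d^{2^d}$, such that the following hold.*

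1. *Every $P_{uv}$ vanishes on $\mathcal S_H$.*
2. *For regular $\Sigma$, the conditions $\Sigma\in\mathcal S_H$ and $\Delta_H(\Sigma)=0$ are both equivalent to $\langle e_u,e_v\rangle=0$ for all nonadjacent $u,v$.*
3. *$H$ covers $G$ if and only if every $P_{uv}\circ\phi_G$ is the zero polynomial.*

By parts 1 and 3, covering is the same as inclusion of Zariski closures, which is the relation tested by van Ommen (2024).

**Lemma 2.** *Let $H=H(D;a,b)$, where $b$ is isolated in $D$. If $\Sigma$ is regular for $H$, then*
$$\Delta_H(\Sigma)\le\frac{\langle e_a,X_b\rangle^2}{2\langle e_a,e_a\rangle\operatorname{var}(X_b\mid X_{V\setminus b})}.$$

## 3 Main Results

Throughout, $C$ denotes an absolute constant whose value may change between statements.

### 3.1 Exact Violations

A *circuit of size $s$* computes a polynomial from $1,x_1,\dots,x_n$ by $s$ operations $+,-,\times$. Intermediate results may be reused.

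**Theorem 1.** *Let $f\in\mathbb Z[x_1,\dots,x_n]$ be given by a circuit of size $s$, and let $d\ge C(n+s)$. One can construct, in time polynomial in $d$, a single-constraint BAP $H$ on $d$ nodes, with at most four parents per node, such that every nondegenerate chain $\Sigma$ satisfies*
$$\Sigma\in\mathcal S_H\iff\Delta_H(\Sigma)=0\iff f(\rho_1^2,\dots,\rho_n^2)=0 .$$

One consequence is that a long chain whose correlations are stored to a fixed precision is never faithful.

**Corollary 1.** *Let $\Sigma$ be a nondegenerate chain in which $\rho_1^2$ is a ratio of two positive integers below $2^L$. If $d\ge CL$, then $\Sigma$ lies in the model of a BAP that is false for $1\to\cdots\to d$.*

*Polynomial identity testing* (PIT) is the problem of deciding whether a circuit computes the zero polynomial.

**Corollary 2.** *Deciding whether a BAP $H$ covers a BAP $G$ is equivalent to PIT under polynomial-time many-one reductions. This remains true when $G$ is a directed path and $H$ has exactly one missing edge.*

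Kabanets and Impagliazzo (2004) proved that if PIT is in NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic circuits. The same conclusion therefore follows from any separation criterion for the constraints of $H$ that runs in time polynomial in $d$. It also follows from any characterization of covering by polynomially many efficiently checkable edge moves, such as Chickering (2002) proved for DAGs.

Theorem 1 also shows that the exponential degree in Lemma 1 is not caused by removable factors.

**Corollary 3.** *For all large $d$ there is a single-constraint BAP $H$, false for $1\to\cdots\to d$, such that every polynomial that vanishes on $\mathcal S_H$ but not on all chains has degree at least $2^{d/C}$.*

### 3.2 The Faithfulness Margin

We first return to the example in the Introduction.

**Proposition 1.** *Let $T\ge1$ and $d=5T+2$. Every chain with $0<|\rho_i|\le\rho<1$ for all $i$ satisfies*
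$$0<\Delta_{H_T}(\Sigma)\le\frac{\rho^{\,30\cdot2^T-36}}{2(1-\rho^2)} .$$

The same behavior occurs without any long path in the true graph.

**Theorem 2.** *For all $\alpha,\kappa\ge1$ there are $c>0$ and $d_0$ with the following property. Let $\Sigma$ be a correlation matrix of size $d\ge d_0$ with no zero entries and with eigenvalues in $[1/\kappa,\kappa]$. Suppose its concentration graph has maximum degree at most $\alpha$. Then some single-constraint BAP $H$ satisfies*
$$0<\Delta_H(\Sigma)\le\exp(-2^{cd}).$$

Since the gap is positive, this $H$ is false for every $G$ with $\Sigma\in\mathcal S_G$. The next result gives the opposite bound.

**Theorem 3.** *Let $G$ be any BAP and let $\Sigma=\phi_G(\theta)$ for a random parameter $\theta$. Suppose that each free coordinate of $\theta$ has absolute value at most $2^d$, and has conditional density at most $2^d$ given the preceding coordinates. Then, with probability at least $1-2^{-d}$,*
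$$\mu_G(\Sigma)\ge\exp(-Cd^32^d),$$
*and $\Delta_H(\Sigma)\ge\exp(-Cd^4)$ for every false $H$ that is a DAG or a maximal ancestral graph.*

Together, the two theorems show that $\log\log(1/\mu_G)$ is typically of order $d$.

**Corollary 4.** *Let $G$ be a DAG with maximum degree at most $\alpha$ and exactly one parentless node. Draw the edge weights uniformly from $[-1/(2\alpha),1/(2\alpha)]$ and the error variances uniformly from $[1,2]$, all independently. There is $c=c(\alpha)>0$ such that, for $d\geq d_0(\alpha)$ and with probability at least $1-2^{-d}$,*
$$\exp(-Cd^32^d)\le\mu_G(\Sigma)\le\exp(-2^{cd}).$$

## 4 Conclusions

BAP constraints can express arbitrary polynomial equations even when the data come from a Markov chain. For the sparse models of Corollary 4, some false BAP cannot be rejected with a sample of less than doubly exponential size. A strong-faithfulness assumption that ranges over all BAPs therefore typically fails at any practical threshold.

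Our false graphs have more edges than the true graph, so a penalty on edges would discard them. The results concern goodness-of-fit tests, faithfulness and model inclusion. They do not show that the maximizer of a penalized likelihood is wrong. We leave open whether doubly exponential gaps occur at typical parameters between BAPs with the same skeleton, and whether mutual covering is as hard as covering.

## A Appendix

### A.1 Residuals and Constraints

**Proof of Lemma 1.** Number the nodes topologically. We define
$$\hat e_v=\sum_{q\in\{v\}\cup\mathrm{pa}(v)}c_{vq}X_q$$
recursively. The vector $(c_{vq})_q$ consists of the signed maximal minors of the matrix
$$M_v=\big(\langle\hat e_p,X_q\rangle\big)_{p\in\mathrm{pa}(v),\ q\in\{v\}\cup\mathrm{pa}(v)},$$
and $\hat e_v=X_v$ if $v$ has no parents. This vector spans the kernel of $M_v$ when $M_v$ has full row rank, and is zero otherwise. Put $P_{uv}=\langle\hat e_u,\hat e_v\rangle$.

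The $c_{vq}$ have degree at most $n_v=\sum_{p\in\mathrm{pa}(v)}(n_p+1)$, and induction gives $n_v+1\le2^{v-1}$. Let $h_v=\sum_q\|c_{vq}\|_1$ and $k=|\mathrm{pa}(v)|$. Then
$$h_v\le(k+1)!\prod_p h_p\le d^k\prod_p h_p,$$
so $h_v\le d^{n_v}$. The stated bounds follow.

For part 1, let $\Sigma\in\mathcal S_H$ have error terms $\epsilon_v$. If $\hat e_p$ is a multiple of $\epsilon_p$ for every parent $p$ of $v$, bow-freeness puts the coefficient vector of $\epsilon_v$ in the kernel of $M_v$. By induction, every $\hat e_v$ is a multiple of $\epsilon_v$, possibly zero. Hence $P_{uv}(\Sigma)=0$.

For part 2, induction shows that $\Sigma$ is regular exactly when all $c_{vv}\ne0$, and that then $\hat e_v=c_{vv}e_v$. Clearly $\Sigma\in\mathcal S_H$ implies $\Delta_H(\Sigma)=0$. If the gap is zero, then $\Sigma$ is in the closure of $\mathcal S_H$, so part 1 gives $\langle e_u,e_v\rangle=0$ for all nonadjacent pairs. If these covariances vanish, the coefficients in (1) and $\Omega=\operatorname{cov}(e)$ are parameters of $H$ that produce $\Sigma$.

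In part 3, necessity follows from part 1. For sufficiency, note that $c_{vv}(I)=\pm1$ and $I\in\mathcal S_G$. So each $c_{vv}\circ\phi_G$ is a nonzero polynomial, and $\phi_G(\theta)$ is regular for a dense set of $\theta$. These matrices lie in $\mathcal S_H$ by part 2. ∎

**Proof of Lemma 2.** Replace $X_b$ by $X_b-ce_a$, where $c=\langle e_a,X_b\rangle/\langle e_a,e_a\rangle$. No residual other than $e_b$ changes, so the new covariance matrix is in $\mathcal S_H$ by Lemma 1. The law of $X_{V\setminus b}$ and the conditional variance of $X_b$ are unchanged, while the conditional mean moves by $ce_a$. The divergence is therefore $c^2\langle e_a,e_a\rangle/\big(2\operatorname{var}(X_b\mid X_{V\setminus b})\big)$. ∎

### A.2 Circuits on a Markov Chain

**Proof of Theorem 1.** We cut the chain into three arms, represent residuals by vectors in $\mathbb R^3$, and compute with linear relations among the three coordinates.

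*Step 1: profiles.* Rescale the variables so that
$$\langle X_u,X_v\rangle=t_{\min(u,v)},\qquad t_v=(\rho_1\cdots\rho_{v-1})^{-2}.$$
Then $0<t_1<\dots<t_d$ and $t_k/t_{k+1}=\rho_k^2$.

Two nodes $y<z$ divide the others into arm 1 ($v<y$), arm 2 ($y<v<z$) and arm 3 ($v>z$). *Outward* means to the left on arms 1 and 2, and to the right on arm 3.

Let $Y_v=X_v-\mathbb E[X_v\mid X_y,X_z]$. These variables are uncorrelated across arms. Suppose $u$ and $v$ lie on the same arm, and $u$ equals $v$ or lies outward of it. The usual Brownian bridge formulas give $\langle Y_u,Y_v\rangle=g_uh_v$, with the following positive factors.

| Arm | $g_u$ | $h_v$ |
|---|---|---|
| 1 | $t_u$ | $(t_y-t_v)/t_y$ |
| 2 | $t_u-t_y$ | $(t_z-t_v)/(t_z-t_y)$ |
| 3 | $1$ | $t_v-t_z$ |

Put $\tilde X_u=X_u/g_u$. Consider a variable $U=\sum_j\lambda_jY_{v_j}$ that involves at most one node $v_j$ from each arm $j$. Its *profile* is $(F_1,F_2,F_3)$, where $F_j=\lambda_jh_{v_j}$, and $F_j=0$ if arm $j$ is not involved. Then
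$$\langle U,\tilde X_u\rangle=F_j\tag{2}$$
for every $u$ on arm $j$ that equals $v_j$ or lies outward of it. On an arm that is not involved, (2) holds for all $u$.

*Step 2: layout.* We build a DAG $D$ by creating nodes one at a time, each with older parents. The nodes $y,z$ have no parents. Every other node is assigned to an arm and has one of three types.

- A *source* has no parents.
- A *register* has as parents $y$, $z$, and at most one reader from each of the other two arms.
- A *reader* has as parents either one source on another arm, or registers on one or both of the other arms, at most one per arm.

When all nodes have been created, we place them on the chain. From the outer end inward, each arm holds its sources, then its registers from oldest to newest, then its readers from newest to oldest.

Let $w$ be a register on arm $i$. Any $U\in\operatorname{span}(X_w,X_{\mathrm{pa}(w)})$ that is uncorrelated with $X_y$ and $X_z$ has a profile. The profile determines $U$, and $F_i$ is a positive multiple of the coefficient of $X_w$. By the layout, (2) holds for $U$ at each of the following nodes:

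- $w$ itself and the readers among its parents;
- all sources and all registers older than $w$;
- on the arms other than $i$, all registers and all readers newer than $w$.

Multiplying a residual by a nonzero constant does not affect orthogonality. So we write the residual of a reader $m$ as $\tilde X_m-\sum_{q\in\mathrm{pa}(m)}c_q\tilde X_q$, and say that $m$ *imposes the relation*
$$F_{\mathrm{arm}(m)}=\sum_{q\in\mathrm{pa}(m)}c_qF_{\mathrm{arm}(q)}.\tag{3}$$
The list above turns (1) into two rules.

**(R1)** The profile of a register on arm $i$, normalized by $F_i=1$, satisfies the relations imposed by the readers among its parents. It is zero on any other arm where the register has no parent.

**(R2)** A reader whose parents are registers imposes the relation of the form (3) that their profiles satisfy.

In every use below, these rules have a unique solution. Hence every nondegenerate chain is regular for the graph we construct.

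*Step 3: links.* A reader on arm $j$ with one parent, on arm $i$, imposes $F_j=cF_i$. We call it a *link* $i\rightsquigarrow j$ with *gain* $c$.

If the parent of a link $m$ is a source $q$, its gain is $\langle\tilde X_m,\tilde X_q\rangle/\langle\tilde X_q,\tilde X_q\rangle>0$. Create three such links,
$$1\rightsquigarrow2,\qquad2\rightsquigarrow1,\qquad3\rightsquigarrow2,$$
and call their gains $\beta_1,\beta_2,\beta_3$. These three nodes are reused throughout.

Let the nodes $1,\dots,n+1$ be sources on arm 1. A reader on arm 3 whose parent is the source $k$ has gain $t_k$. We create these $n+1$ readers as inputs.

Links $i\rightsquigarrow j$ and $j\rightsquigarrow l$ with gains $c,c'$ can be *composed* when $i,j,l$ are distinct. By (R1), a register on arm $i$ with these two readers has $(F_i,F_j,F_l)=(1,c,cc')$. By (R2), a new reader on arm $l$ with this register as its parent is a link $i\rightsquigarrow l$ with gain $cc'$.

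*Step 4: arithmetic.* Take two links $1\rightsquigarrow3$ with gains $x$ and $x'$.

To multiply, compose $x$ with $\beta_3$ to get a link $1\rightsquigarrow2$, and compose $\beta_2$ with $x'$ to get a link $2\rightsquigarrow3$. Composing the results gives a link $1\rightsquigarrow3$ with gain
$$x\otimes x'=\beta_2\beta_3\,xx'.$$

To subtract, create a register on arm 1 with the reader $x'$, and a register on arm 2 with the readers $\beta_2$ and $x$. Their profiles are $(1,0,x')$ and $(\beta_2,1,\beta_2x)$. A reader on arm 3 with both registers as parents therefore imposes
$$F_3=x'F_1+\beta_2(x-x')F_2 .$$
A register on arm 2 with only this reader has profile $(0,1,\beta_2(x-x'))$. Reading it on arm 3 gives a link $2\rightsquigarrow3$. Composing $\beta_1$ with that link gives a link $1\rightsquigarrow3$ with gain
$$x\ominus x'=\beta_1\beta_2(x-x').$$

To remove the factors $\beta_j$, represent a number as $N/M$, where $(N,M)$ are the gains of two links $1\rightsquigarrow3$ and $M\ne0$. The constant $1$ is $(t_1,t_1)$, and $\rho_k^2$ is $(t_k,t_{k+1})$. The product and the difference of $(N,M)$ and $(N',M')$ are represented by
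$$(N\otimes N',\ M\otimes M')$$
and
$$\big((N\otimes M')\ominus(N'\otimes M),\ \ (M\otimes M')\ominus(t_1\ominus t_1)\big).$$
In both cases the numerator and denominator acquire the same nonzero factor. Addition reduces to subtraction through $p+q=p-((1-1)-q)$. Each operation uses a bounded number of nodes.

*Step 5: the constraint.* With $O(n+s)$ nodes we obtain $(N,M)$ such that $N/M=f(\rho_1^2,\dots,\rho_n^2)$. Let $a$ be a new register on arm 1 with the reader $N$, so that its profile is $(1,0,N)$. Pad arm 3 with isolated sources until there are $d$ nodes, and let $b$ be one of them.

By (2), $\langle e_a,X_b\rangle$ is a nonzero multiple of $N$. The graph $H(D;a,b)$ depends only on the circuit and on $d$. Lemma 1(2) completes the proof. ∎

**Proof of Corollary 1.** Let $\rho_1^2=p/q$. Binary expansion gives a circuit of size $O(L)$ for $f=qx_1-p$. The graph from Theorem 1 fits $\Sigma$ exactly. It is false because it has a positive gap at every nondegenerate chain with another value of $\rho_1^2$. ∎

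**Proof of Corollary 2.** Nondegenerate chains are dense among all chains, and a nonzero polynomial cannot vanish on $(0,1)^n$. So the graph from Theorem 1 covers the directed path exactly when $f$ is the zero polynomial.

Conversely, the entries of $\phi_G$ have polynomial-size circuits, since $(I-B)^{-1}=I+B+\dots+B^{d-1}$. The recursion in Lemma 1 needs $O(d^2)$ determinants, each of which has a polynomial-size circuit without divisions (Berkowitz, 1984). By Lemma 1(3), $H$ covers $G$ exactly when $\sum_{u,v}(P_{uv}\circ\phi_G)^2$ is the zero polynomial. ∎

**Proof of Corollary 3.** Apply Theorem 1 to $f=x_2-x_1^{2^s}$, which has a circuit of size $s+1$, with $s$ proportional to $d$. Let $Q$ vanish on $\mathcal S_H$ but not on all chains. Substitute $\Sigma_{uv}=\sigma_u\sigma_v\rho_u\cdots\rho_{v-1}$ for $u\le v$. The result is a nonzero polynomial whose degree in $\rho_1$ is at most $\deg Q$. It vanishes on a relatively open subset of the hypersurface $\rho_2=\rho_1^{2^s}$, so it is divisible by $\rho_2-\rho_1^{2^s}$. Hence $\deg Q\ge2^s$. ∎

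### A.3 Upper Bounds on the Margin

**Proof of Proposition 1.** Standardize the variables and write $r_{u,v}=\rho_u\cdots\rho_{v-1}$ for $u\le v$. We show by induction that, at the start of the stage with indices $q$ and $s$, the residual $e_q$ lies in $\operatorname{span}(X_1,\dots,X_s)$ and
$$\eta=\langle e_q,X_s\rangle/\langle e_q,X_q\rangle$$
is defined, with $0<|\eta|\le1$. At the first stage, $e_q=X_1$ and $\eta=1$.

The Markov property gives $e_v=X_v-\eta r_{s,v}X_q$ for $v=s+2$ and $v=s+4$. Thus $U\in\operatorname{span}(X_{s+3},X_{s+4})$ is uncorrelated with $e_{s+4}$ exactly when
$$\langle U,X_{s+4}\rangle=\eta\,r_{s,s+4}\,r_{q,s+3}\langle U,X_{s+3}\rangle .$$
The variable $U=X_{s+4}$ fails this condition, so $e_{s+3}$ exists and is unique. Also $\langle e_{s+3},X_{s+3}\rangle\ne0$, since otherwise $e_{s+3}$ would be uncorrelated with itself. It follows that
$$e_{s+5}=X_{s+5}-\gamma X_{s+3},\qquad\gamma=\eta\,r_{s,s+5}\,r_{q,s+3}.$$

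Put $x=r_{s+2,s+3}$ and $y=r_{s+3,s+5}$. The regression of $X_{s+3}$ on $(X_{s+1},X_{s+2},X_{s+5})$ has coefficients $(0,A_1,A_2)$, where
$$A_1=\frac{x(1-y^2)}{1-x^2y^2},\qquad A_2=\frac{y(1-x^2)}{1-x^2y^2},\qquad|A_1|+|A_2|=\frac{|x|+|y|}{1+|xy|}<1 .$$
Let $U\in\operatorname{span}(X_{s+1},X_{s+2},X_{s+5})$ and put $u_k=\langle U,X_{s+k}\rangle$. Then $U$ is uncorrelated with $e_{s+2}$ and $e_{s+5}$ exactly when
$$u_2=\eta\,r_{s,s+2}\,r_{q,s+1}\,u_1,\qquad u_5=\gamma(A_1u_2+A_2u_5).$$
A solution with $u_1=0$ has $u_2=u_5=0$ and is therefore zero. A solution not involving $X_{s+1}$ has $u_1=r_{s+1,s+2}u_2$, which forces $u_1=0$. Hence $e_{s+1}$ exists, is unique, and has $u_1\ne0$. The next value of $\eta$ is
$$\eta'=\frac{u_5}{u_1}=\eta^2\,r_{s,s+2}\,r_{q,s+1}\,r_{s,s+5}\,r_{q,s+3}\,\frac{A_1}{1-\gamma A_2}.$$
The last factor is nonzero and has absolute value below one. This completes the induction.

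The four correlations contain 11 factors $\rho_i$ at the first stage and 19 at each later stage. After $T$ stages we therefore have $0<|\eta|\le\rho^{15\cdot2^T-19}$. For $a=d-5$,
$$\langle e_a,X_d\rangle=\eta\rho_{d-1}\langle e_a,X_a\rangle\ne0 .$$
Now apply Lemmas 1 and 2, using $\langle e_a,X_a\rangle^2\le\langle e_a,e_a\rangle$ and $\operatorname{var}(X_d\mid X_{V\setminus d})=1-\rho_{d-1}^2$. ∎

**Proof of Theorem 2.** We replace the three long arms of Theorem 1 by many short ones.

*Step 1: cells.* The concentration graph is connected, since otherwise $\Sigma$ would have zero entries. A ball of radius $r$ in it has at most $(\alpha+1)^r$ nodes. So we can choose $\ell\ge d/(\alpha+1)^7$ nodes at mutual distance at least 8. For large $d$, each of them starts a shortest path with four nodes, which we call a *cell*. The cells are disjoint induced paths with no edges between them.

Let $Z$ be the set of nodes outside the cells, and put $Y_v=X_v-\mathbb E[X_v\mid X_Z]$ for $v\notin Z$. The inverse covariance matrix of the $Y_v$ is a principal submatrix of $\Sigma^{-1}$. The cells therefore carry independent nondegenerate chains. Moreover,
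$$1/\kappa\le\operatorname{var}(X_v\mid X_{V\setminus v})\le\operatorname{var}Y_v\le1 .$$
For $v,m$ in the same cell, the ratio $R(v,m)=\langle Y_v,Y_m\rangle/\langle Y_m,Y_m\rangle$ thus satisfies $0<|R(v,m)|\le\sqrt\kappa$.

*Step 2: composing links.* We build a DAG $D$ in which the nodes of $Z$ and one *source* in each cell have no parents. A *link* from a cell $J$ to another cell $K$ is a node $m\in K$ with a single parent $q\in J$. Its residual is $X_m-cX_q$, and we call $c$ its *gain*. The link is *basic* if $q$ is a source. In that case $c=\Sigma_{mq}$, so $0<|c|\le1$.

Let $J_0,\dots,J_r$ be distinct cells. For $1\le i\le r$, let $m_i$ be a link from $J_{i-1}$ to $J_i$, with parent $q_i$ and gain $c_i\ne0$. Give an unused node $w=m_0\in J_0$ the parents $Z\cup\{m_1,\dots,m_r\}$.

Orthogonality to $X_Z$ forces $e_w=\sum_{i=0}^r\lambda_iY_{m_i}$ with $\lambda_0=1$. The remaining conditions in (1) are
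$$\langle e_w,X_{m_i}\rangle=c_i\,R(q_i,m_{i-1})\,\langle e_w,X_{m_{i-1}}\rangle,\qquad i=1,\dots,r .$$
Since $\langle e_w,X_{m_i}\rangle=\lambda_i\operatorname{var}Y_{m_i}$, they have a unique solution. For every $m\in J_r$ we obtain
$$0<\left|\frac{\langle e_w,X_m\rangle}{\langle e_w,X_w\rangle}\right|\le\kappa^{(r+1)/2}\prod_{i=1}^r|c_i|.\tag{4}$$
If $m$ is unused, making $w$ its only parent creates a link from $J_0$ to $J_r$ whose gain is this ratio.

*Step 3: squaring.* Fix a source $q$. We have $\sum_v\Sigma_{qv}^2\le\kappa$, so some non-source node $v$ in another cell satisfies $\Sigma_{qv}^2\le\kappa/(\ell-1)$. For large $d$, this gives a basic link with gain $\delta_0$ such that $\kappa^5|\delta_0|\le e^{-1}$.

Suppose the current link goes from $J$ to $K$ and has gain $\delta$. Take four new cells $J',K',J'',K''$. First compose along $(J',J,K,K')$, using the current link and two new basic links. This gives a link from $J'$ to $K'$ whose gain has absolute value at most $\kappa^2|\delta|$. Then compose along $(J'',J,K,J',K',K'')$, using both of these links and three new basic links. The result is the new current link, from $J''$ to $K''$. Its gain satisfies
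$$0<|\delta'|\le\kappa^5\delta^2 .$$

Four nodes per cell suffice. A cell that serves as $J''$ and then as $J$ holds a source, one node $w$ and two basic links. Every other cell uses at most three nodes.

*Step 4: the constraint.* After $T=\lfloor(\ell-2)/4\rfloor$ rounds, the current link has gain $\delta_T$ with $0<\kappa^5|\delta_T|\le\exp(-2^T)$. Each of its two cells still has an unused node. Apply Step 2 to this single link, and call the new node $a$. Let $b$ be an unused node in the target cell, and leave it isolated in $D$. By (4) and Lemmas 1 and 2, the graph $H=H(D;a,b)$ satisfies
$$0<\Delta_H(\Sigma)\le\kappa^3\delta_T^2\le\exp(-2^{T+1}).$$
Since $T$ is at least a constant multiple of $d$, the theorem follows. ∎

### A.4 Lower Bounds on the Margin

**Proof of Theorem 3.** We use a standard anti-concentration bound. If $Q$ is a nonzero integer polynomial of degree at most $N$, and $0<\varepsilon\le1$, then
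$$\Pr\big(|Q(\theta)|<\varepsilon^N\big)\le2^{d+1}N\varepsilon.\tag{5}$$
To see this, view $Q$ as a polynomial of degree $j$ in the last coordinate. Its leading coefficient is a nonzero integer polynomial of degree at most $N-j$ in the others. Given the other coordinates, the last one lies within $\varepsilon$ of any given complex root with probability at most $2^{d+1}\varepsilon$. Factoring $Q$ over its $j$ roots and using induction on the number of coordinates proves (5).

For each false $H$, choose an integer polynomial $P$ that vanishes on $\mathcal S_H$ but not on $\mathcal S_G$, with $\deg P\le k$ and $\|P\|_1\le d^k$. Lemma 1 allows $k=2^d$.

If $H$ is a maximal ancestral graph, which includes the case of a DAG, we may take $k=d$. Indeed, $\mathcal S_H$ then consists of all positive definite matrices that satisfy the conditional independences of $H$ (Richardson and Spirtes, 2002, Section 8). One of these independences fails on $\mathcal S_G$, and we let $P$ be the corresponding minor.

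The polynomial $P\circ\phi_G$ has degree at most $N=2dk$. Apply (5) with $\varepsilon=2^{-d^2-2d-1}/N$, and take a union bound over the at most $2^{d^2}$ BAPs. With probability at least $1-2^{-d}$, every chosen polynomial satisfies
$$|P(\Sigma)|\ge\exp(-Cd^3k).\tag{6}$$

Now let $\Sigma'\in\mathcal S_H$. Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and put $\xi=\max_i|\lambda_i-1|$. Then
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)=\tfrac12\sum_i\big(\lambda_i^{-1}-1+\log\lambda_i\big)\ge C^{-1}\min(1,\xi^2).$$
So we may assume $\xi\le1$. The bound on the parameters gives $M:=\max(1,2\|\Sigma\|)\le2^{Cd^2}$. The entries of $\Sigma$ and $\Sigma'$ are at most $M$ in absolute value, and they differ by at most $M\xi$. Since $P(\Sigma')=0$,
$$|P(\Sigma)|\le k\,d^kM^k\xi .$$
Together with (6), this gives $\xi\ge\exp(-Cd^3k)$. Both claims follow. ∎

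**Proof of Corollary 4.** The absolute row and column sums of $B$ are at most $1/2$, so $\|B\|\le1/2$. Hence the eigenvalues of $\Sigma$ lie in $[4/9,8]$, and those of its correlation matrix lie in $[1/18,18]$. The concentration graph is contained in the moral graph of $G$, which has maximum degree at most $\alpha^2$.

Any two nodes have a common ancestor. By the trek rule, every entry of $\Sigma$ is therefore a nonzero polynomial in the parameters, and is nonzero almost surely. Theorems 2 and 3 now apply. ∎

## References

- Asiaee, A., Pal, S., O'Quinn, J. and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
- Becker, A., Geiger, D. and Meek, C. (2005). Perfect tree-like Markovian distributions. *Probab. Math. Statist.* 25.
- Berkowitz, S. J. (1984). On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18.
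- Boege, T. (2022). *The Gaussian Conditional Independence Inference Problem.* PhD thesis, Universität Magdeburg.
- Brito, C. and Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Struct. Equ. Model.* 9.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3.
- Drton, M., Henckel, L., Hollering, B. and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.
- Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48.
- Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40.
- Kabanets, V. and Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity* 13.
- Nowzohour, C., Maathuis, M. H., Evans, R. J. and Bühlmann, P. (2017). Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electron. J. Stat.* 11. arXiv:1508.01717.
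- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
- van Ommen, T. (2024). Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *UAI.* arXiv:2406.09049.
- van Ommen, T. and Drton, M. (2022). Graphical representations for algebraic constraints of linear structural equations models. arXiv:2208.00926.
- van Ommen, T. and Mooij, J. M. (2017). Algebraic equivalence of linear structural equation models. *UAI.* arXiv:1807.03527.
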